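# The Optimal Rate of Convergence of Root Finding Algorithms with a Memory of Given Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen proved that interpolatory algorithms for a scalar equation are optimal among algorithms using the same data, after altering the definition of rate so that information hidden in the digits of an iterate does not count. We keep the ordinary rate, allow such encoding, and charge for it. Besides exact data of Cohen's type, an algorithm has a finite binary memory, which between steps holds $\sigma$ bits for each correct bit of the root.

The best order of convergence is determined for every $\sigma\ge1$, every pattern of data, and every number $N$ of rounds of evaluation in a step. The bound holds for Borel algorithms with arbitrary linear data, on almost every polynomial perturbation, of sufficiently high degree, of any smooth function. Apart from one classical case without memory, we attain it by an algorithm that uses values and derivatives. That algorithm works for every smooth function with a sign change and positive derivative on the starting interval. With $N$ evaluations per step and an integer $\sigma\le N$, the best order is $2^N-2^{N-\sigma}$.

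## I. Introduction

Root finding algorithms are usually compared by the data they use at each step, following Traub [11]. Winograd observed that this comparison is ambiguous in exact arithmetic, since old data can be stored in the remote digits of an iterate. Cohen [2] answered with a stricter notion, the uniform rate, which encoding cannot improve. His optimality theorem [2, Theorem 22] says that in this sense the interpolatory ("sufficient") algorithms are best for one-point data with memory. Rissanen [10] obtained optimality of the secant method by restricting the admissible algorithms, and Woźniakowski [14] developed a general theory of the order of information.

Sharp bounds for unrestricted algorithms are known at the two ends of the scale. Brent, Winograd and Wolfe [1] showed that with unlimited memory the values of $f,\dots,f^{(q-1)}$ at one new point per step give order at most $q+1$. With no memory and $N$ evaluations per step, Kung and Traub [8] attained order $2^{N-1}$, and Colbrook [3] has recently proved their conjecture that this is best.

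We determine what lies between these ends. Memory is measured in bits, which removes Winograd's ambiguity, and Theorem (21) gives the best order $P(\sigma)$ available with $\sigma$ bits per correct bit. For example, if $q$ values are obtained at each step and no old values are supplied free, then $P=P(\sigma)\ge q$ is given by
$$\sigma=\sum_{m\ge0}\bigl(P^m-q(1+P+\dots+P^{m-1})\bigr)_+ .$$
The case $\sigma=1$ of the theorem gives Cohen's conclusion for the ordinary rate, on almost every function, for algorithms whose iterates carry no surplus digits. The case $\sigma>1$ says exactly how much can be gained by storing more.

Several ideas are borrowed.

- Counting bits between queries is the model of Woodworth and Srebro [13] and of Marsden, Sharan, Sidford and Valiant [9], who study convex optimization in high dimension.
- The treatment of general linear data by the zeros of Wronskians is Colbrook's, and Lemma (11) is a form of his estimate. His theorem permits real-valued, nonmeasurable rules and concerns the worst starting point, so it is not a special case of ours.
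- Storing only a residue, to be completed later from other information, comes from source coding [15], [7].
- Our "almost every" is that of Hunt, Sauer and Yorke [6].

We first define algorithms and the number $P(\sigma)$. We then bound what a finite memory can contribute, and construct an algorithm that meets the bound. Only scalar equations are considered.

## II.1 Notation

The secant method suggests the right scale. If an iterate has $\ell$ correct bits and the slope is stored with $\theta\ell$ correct bits, $\theta\le1$, the next iterate has about $(1+\theta)\ell$ correct bits. So the order depends on the ratio of stored bits to correct bits. We use the following notation.

(i) $N\ge1$ and $n\ge0$ are integers, and $\gamma=(\gamma_0,\dots,\gamma_n)$ is a list of positive integers. We put $\gamma_j=0$ for other $j$, and $q=\max\gamma_j$.

(ii) Time is divided into *rounds* $t=0,1,\dots$. A *step* consists of $N$ rounds and begins at a multiple of $N$.

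(iii) The datum $(i,r)$, $r\ge0$, is *seen in round $t$* if $r<\gamma_{t-i}$. In the standard case this datum is $f^{(r)}(x_i)$.

(iv) For $k<T$, $\mu_i(k,T)=\max_{k\le t<T}\gamma_{t-i}$ is the number of data with first index $i$ seen in rounds $k,\dots,T-1$. It vanishes unless $k-n\le i<T$, and it is positive for $i=k-n$ and $i=T-1$. We put $\mu_i(T,T)=0$.

(v) $\mathcal F$ is the set of $f\in C^\infty(\mathbb R)$ with $f(0)<0<f(1)$ and $f'>0$ on $[0,1]$.

(vi) $|s|$ is the length of a binary string $s$, and $y_+=\max\{y,0\}$.

## II.2 Definition of Algorithm

**(1) Definition:** An *algorithm* consists of sets $S_t$ of finite binary strings, called states, an initial state $s_0\in S_0$, Borel maps $\Phi_t:S_t\times\mathbb R^{\gamma_0+\dots+\gamma_n}\to S_{t+1}$, and a rule assigning to each $s\in S_t$ the *records*
$$(x_i;\lambda_{i,0},\dots,\lambda_{i,q-1}),\qquad t-n\le i\le t .$$
Here $x_i\in\mathbb R$ and the $\lambda_{i,r}$ are linear functionals on $C^\infty(\mathbb R)$. Records of $s$ and of $\Phi_t(s,d)$ with the same index must agree. Applied to $f$, the algorithm produces
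$$s_{t+1}=\Phi_t(s_t,d_t(f)),\qquad d_t(f)=\bigl(\lambda_{i,r}f:\ (i,r)\text{ is seen in round }t\bigr).\tag{2}$$
It uses *standard data* if $\lambda_{i,r}f=f^{(r)}(x_i)$.

**(3) Remark:** For $N=1$, standard data are those of Cohen's theorem. The values in $d_t(f)$, old ones included, are exact and cost no memory. The points must be determined by the state, so anything hidden in their digits is paid for. Computation within a round is free. The case $\gamma=(1)$ is that of $N$ successive evaluations per step with no old values supplied.

## II.3 Size of Memory and Rate of Convergence

**(4) Definition:** Let $\alpha$ be a root of $f$, and let $\ell_t=\max\{1,\log_2(1/|x_t-\alpha|)\}$. The *memory ratio* and the *order* of the run at $\alpha$ are
$$\limsup_{j\to\infty}\frac{|s_{jN}|}{\ell_{jN}}\qquad\text{and}\qquad\limsup_{j\to\infty}\ \ell_{jN}^{1/j}.$$

Thus memory is inspected only between steps. Within a step the states may have any finite length.

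To describe the best order we introduce schedules of accuracy. For a positive sequence $(L_i)_{i\in\mathbb Z}$ put
$$H(k,T)=\sum_i\mu_i(k,T)L_i .\tag{5}$$
If $x_i$ has $L_i$ correct bits, this is the accuracy of interpolation on the standard data of rounds $k,\dots,T-1$. It is strictly decreasing in $k\le T$.

Let $\tau=M+\theta$, with $M\ge1$ an integer and $0\le\theta<1$. Let $T^*$ be the multiple of $N$ with $M\le T-T^*<M+N$. Consider the equations
$$L_T=\begin{cases}(1-\theta)H(T^*,T)+\theta H(T^*-N,T),&T-T^*=M,\\ H(T^*,T),&T-T^*>M.\end{cases}\tag{6}$$

**(7) Lemma:** There is exactly one $P_\tau\ge1$, and up to scale exactly one positive solution of (6), with $L_{t+N}=P_\tau L_t$. The solution is nondecreasing, and strictly increasing unless $\tau=1$ and $\gamma=(1)$. The number
$$\sigma_\tau=\frac1{L_0}\sum_{m\ge0}\bigl(L_m-H(0,m)\bigr)_+\tag{8}$$
takes every value in $[1,\infty)$ as $\tau$ varies. The differences $L_m-H(0,m)$ are nonnegative for $m\le M$, zero for $M<m<M+N$, and negative for $m\ge M+N$.

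**Proof:** With $L_{t+N}=PL_t$, (6) says that $(L_0,\dots,L_{N-1})$ is fixed by a nonnegative matrix whose entries are polynomials in $1/P$. The equation for $L_T$ contains $L_{T-1}$ with coefficient at least one. So the matrix is irreducible, and its spectral radius is at least one at $P=1$. The radius decreases strictly to zero as $P\to\infty$, since the limiting matrix is strictly triangular.

The Perron–Frobenius theorem now gives existence, uniqueness and continuity in $\tau$. The matrix is continuous at integer $\tau$ as well. Equation (6) gives $L_T\ge L_{T-1}$, with equality only if $\gamma=(1)$ and $\tau=1$. It also gives
$$H(T^*,T)\le L_T<H(T^*-N,T),\tag{9}$$
from which the signs of the differences follow.

Hence $\sigma_\tau$ is continuous and $\sigma_1=1$. From $L_T\le q\sum_{i<T}L_i$ we get $P_\tau\le(q+1)^N$. For $1\le m<M$ we have
$$L_m-H(0,m)\ge H(-1,m)-H(0,m)\ge L_{-n-1}\ge P_\tau^{-n-1}L_0 .$$
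Therefore $\sigma_\tau\to\infty$. ∎

**(10) Definition:** Given $\sigma\ge1$, choose $\tau$ with $\sigma_\tau=\sigma$ and put $P(\sigma)=P_\tau$.

Theorem (21) will show that the value does not depend on the choice. For $\sigma=1$ the only choice is $\tau=1$.

## II.4 Implicit Use of Past Data

We shall show that the sum in (8) measures the memory needed by any algorithm. The first lemma lets arbitrary functionals be treated as if they were evaluations at a bounded number of points. It is proved in Appendix A.

**(11) Lemma:** Fix $D$. To each list $\lambda_1,\dots,\lambda_j$ of at most $D$ linear functionals one can attach a set $Y(\lambda_1,\dots,\lambda_j)\subset\mathbb R$, of size bounded in terms of $D$, with the following property. Suppose that $r\le D$, $|x|\le R$, $1\ge\rho_1\ge\dots\ge\rho_r>0$, and
$$\operatorname{dist}(x,Y(\lambda_1,\dots,\lambda_j))\ge\rho_j\qquad(1\le j\le r).$$
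Then there is a polynomial $\delta$ of degree at most $r$, with coefficients bounded in terms of $D$ and $R$, such that $\lambda_1\delta=\dots=\lambda_r\delta=0$ and $\delta(x)=\rho_1\cdots\rho_r$.

For a given run, let $Z(i,i')$ consist of the points $x_i,\dots,x_{i'}$ and of all the sets $Y$ formed from functionals in records $i,\dots,i'$. Its size is bounded in terms of $D$, $q$ and $i'-i$. For $\alpha\notin Z(i,i')$, let $a(i,i')$ be the integer $a\ge0$ with
$$2^{-a-1}<\min\{1,\operatorname{dist}(\alpha,Z(i,i'))\}\le2^{-a}.$$
This number does not decrease when the interval of indices is enlarged, and $\ell_{i'}\le a(i,i')+1$.

**(12) Lemma:** Fix an algorithm, $f_0\in C^\infty(\mathbb R)$, $\nu\ge1$ and $D\ge q(\nu+n)$. Put $f_c(x)=f_0(x)+\sum_{j=0}^Dc_jx^j$. For almost every $c\in\mathbb R^{D+1}$, every root $\alpha$ of $f_c$ and every $\varepsilon>0$, the run on $f_c$ satisfies
$$\sum_{m=0}^{\nu}(b_m-\psi_m)\le(1+\varepsilon)|s_k|+\varepsilon(b_\nu+k)\tag{13}$$
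for all large $k$. Here $b_i=a(k-n,k+i)$ and $\psi_m=\sum_i\mu_i(0,m)b_i$.

**Proof:** There are countably many states. So the union of all possible sets $Z$ is countable, and for almost every $c$ it contains no root of $f_c$.

Fix $k$, a state $s\in S_k$, an integer $R\ge1$, and integers $0\le b_{-n}\le\dots\le b_\nu$. Define $\psi_m$ from these integers. For each $c$, start the algorithm on $f_c$ from the state $s$ in round $k$. Put
$$\Delta_i(x)=\min\{1,\operatorname{dist}(x,Z(k-n,k+i))\},\qquad R_m=R+\nu-m,\qquad \Gamma_m=2^{\nu-m+1}.$$
For $0\le m\le\nu$, let $E_m$ be the set of $c$ with $|c|\le R_m$ for which some $x$ satisfies
$$|x|\le R_m,\qquad|f_c(x)|\le2^{-b_m},\qquad \Gamma_m^{-1}\le2^{b_i}\Delta_i(x)\le\Gamma_m\quad(-n\le i\le m).$$
Let $E_{-1}$ be the ball $|c|\le R_{-1}$. These are Borel sets, and $E_m\subset E_{m-1}$. We claim that
$$\operatorname{vol}E_m\le C\,2^{\psi_m-b_m}\operatorname{vol}E_{m-1},\tag{14}$$
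where constants depend only on $f_0,D,R,\nu,\gamma$. By the inclusion, we may assume that $b_m-\psi_m$ exceeds any given constant.

Fix a sequence of states $s=s_k,\dots,s_{k+m}$, and let $\Omega$ be the set of $c$ which produce it. The sequence determines $\Delta_{-n},\dots,\Delta_m$, and hence the set
$$J=\{x:\ |x|\le R_{m-1},\ \ \Gamma_{m-1}^{-1}\le2^{b_i}\Delta_i(x)\le\Gamma_{m-1}\text{ for }-n\le i\le m\}.$$
The condition with $i=m$ shows that $J$ has measure at most $C2^{-b_m}$.

Suppose $c\in E_m\cap\Omega$, with witness $x$. Every $x'$ within $2^{-b_m}/(2\Gamma_m)$ of $x$ lies in $J$ and satisfies $|f_c(x')|\le C_12^{-b_m}$. For $x\in J$ define
$$U_x=\{c\in\Omega:|c|\le R_m,\ |f_c(x)|\le C_12^{-b_m}\},$$
$$U'_x=\{c\in\Omega:|c|\le R_{m-1},\ |f_c(x)|\le2^{-\psi_m}\}.$$
Fubini's theorem gives
$$\operatorname{vol}(E_m\cap\Omega)\le C2^{b_m}\int_J\operatorname{vol}U_x\,dx\le C\sup_{x\in J}\operatorname{vol}U_x .$$
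Also $U'_x\subset E_{m-1}\cap\Omega$, because $\psi_m\ge b_{m-1}$ when $m\ge1$.

Fix $x\in J$. List the functionals seen in rounds $k,\dots,k+m-1$ in order of their records. Apply Lemma (11), giving radius $2^{-b_i}/\Gamma_{m-1}$ to those from record $k+i$. Let $v$ be the coefficient vector of $\delta$, scaled to unit length. Adding a multiple of $v$ to $c$ changes none of the data in these rounds, so it preserves $\Omega$. Moreover
$$f_{c+hv}(x)=f_c(x)+h\eta,\qquad \eta\ge2^{-\psi_m}/C .$$

Consider a line parallel to $v$ which meets $U_x$. It meets $U_x$ in length at most $2C_12^{-b_m}/\eta$. We may assume $C_12^{-b_m}\le2^{-\psi_m-1}$, so it meets $U'_x$ in length at least $\min\{1,2^{-\psi_m-1}/\eta\}$. Thus
$$\operatorname{vol}U_x\le C2^{\psi_m-b_m}\operatorname{vol}U'_x .$$
Summing over the countably many sequences of states proves (14).

It follows that $\operatorname{vol}E_\nu\le C2^{-\sum_m(b_m-\psi_m)}$. Sum this over all $k$, $s$ and $(b_i)$ which violate (13). The total is at most
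$$C\sum_k2^{-\varepsilon k}\sum_s2^{-(1+\varepsilon)|s|}\sum_{(b_i)}2^{-\varepsilon b_\nu}<\infty .$$
By the Borel–Cantelli lemma, almost every $c$ lies in only finitely many of these sets $E_\nu$. This holds simultaneously for all $R$ and all rational $\varepsilon>0$. If the actual run violates (13) at round $k$ and $R\ge|c|,|\alpha|$, then $c$ lies in one of these sets, with $s=s_k$ and witness $\alpha$. ∎

## II.5 Compressed Interpolatory Algorithms

In this section $\tau$ is fixed, the case $\tau=1$, $\gamma=(1)$ is excluded, and $D=q(M+N+n)$. So $L_t$ is strictly increasing and $P=P_\tau>1$.

Let $\kappa(T)$ be the greatest $k$ with $H(k,T)\ge L_T$. The point $x_T$ will be computed from the data of rounds $\kappa(T),\dots,T-1$. By (6), $\kappa(T)=T^*$ unless $T-T^*=M$ and $\theta>0$, in which case $T^*-N\le\kappa(T)<T^*$. Consequently $T-\kappa(T)\le M+N$, and $\kappa(T)\ge t^*$ whenever $t<T$.

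We first adjust the schedule slightly, to absorb constants depending on $f$.

**(15) Lemma:** There are integers $\Lambda_t=(1+o(1))L_t$ with the following property. Put
$$h(k,T)=\sum_i\mu_i(k,T)\Lambda_i,\qquad\beta(k,T)=(D+1)\sum_{k<t<T}\bigl(h(k,t)-\Lambda_t\bigr)_+ .$$
Then for all large $T$ we have $\beta(k,T)=0$ for $\kappa(T)<k<T$, and
$$h(\kappa(T),T)-\beta(\kappa(T),T)\ge\Lambda_T+T.\tag{16}$$

**Proof:** Let $K=2N(D+1)$, let $1<P_0<P$, and put $e_T=P_0^{T^*/N}K^{T-T^*}$. We seek a sequence with $y_{t+N}=P_0y_t$ and
$$\sum_i\mu_i(\kappa(T),T)y_i-y_T=e_T .$$
This is a system of $N$ linear equations whose determinant is a polynomial in $1/P_0$ with constant term $\pm1$. Choose $P_0$ so that it is solvable, and put $\Lambda_t=\lfloor L_t+y_t\rfloor$. Then $y_t=o(L_t)$ and
$$h(\kappa(T),T)-\Lambda_T=H(\kappa(T),T)-L_T+e_T+O(1).$$
For bounded $t-k$, any nonzero difference $H(k,t)-L_t$ has the order of magnitude of $L_t$, by periodicity.

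Let $\kappa(T)\le k<t<T$. Then $k\ge t^*$, so $H(k,t)\le L_t$ by (9). For large $T$, the index $t$ therefore contributes to $\beta(k,T)$ only if equality holds. In that case $k=t^*=\kappa(t)=\kappa(T)$, and $h(k,t)-\Lambda_t=e_t+O(1)$. This proves the first assertion. It also proves (16) when $H(\kappa(T),T)>L_T$.

If $H(\kappa(T),T)=L_T$, then $\kappa(T)>T^*-N$ by (9). So every contributing $t$ has $t^*=T^*$. There are fewer than $N$ of them, and each has $e_t\le e_T/K$. Hence $\beta(\kappa(T),T)\le e_T/2+O(1)$, and (16) follows because $e_T$ grows geometrically. ∎

Put $u_t=2^{-\Lambda_t}$, so that $u_{t+1}/u_t\to0$. Let $f\in\mathcal F$ have root $\alpha\in(0,1)$. Call $x_t$ *well placed* if $x_t\in u_t\mathbb Z$ and $3u_t\le x_t-\alpha\le5u_t$. In that case $\alpha$ lies in
$$W_t=[x_t-6u_t,\ x_t-2u_t],$$
at distance at least $u_t$ from its ends. The estimates below are for $T\to\infty$, with constants depending on $f$.

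The difficulty is that an interpolation weight depends on points which are still unknown when its datum has to be discarded. The next lemma supplies weights without this defect.

**(17) Lemma:** Let $\kappa(T)\le k<T$, let $x_{k-n},\dots,x_{T-1}$ be well placed, and let $x\in W_{T-1}$. Put $w(z)=\prod_i(z-x_i)^{\mu_i(k,T)}$. There are weights $\omega_{i,r}$ and a polynomial $A$, depending only on these points, such that, uniformly in $x$,
$$|w(x)|\asymp2^{-h(k,T)},\qquad A(x)=1+o(1),$$
$$\sum_i\sum_{r<\mu_i(k,T)}\omega_{i,r}\frac{f^{(r)}(x_i)}{r!}+\frac{A(x)}{w(x)}f(x)=O\bigl(2^{\beta(k,T)}\bigr).\tag{18}$$
Suppose that, among rounds $k,\dots,T-1$, the datum $(i,r)$ is last seen in round $t\le T-2$. Then $\omega_{i,r}$ depends only on $x_{k-n},\dots,x_{t+1}$.

**Proof:** The estimate of $w(x)$ holds because $|x-x_i|\asymp u_i$. Write $x_T=x$ for this proof. For $k\le t<T$ define
$$m_t=1+\sum_{i>t}\mu_i(k,T),\qquad Q_t(z)=(z-x_t)^{m_t}\prod_{i\le t}(z-x_i)^{\mu_i(k,T)},$$
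and put $Q_T(z)=(z-x)w(z)$. Thus $Q_t$ is $Q_T$ with the points after $x_t$ replaced by $x_t$, and
$$\frac{Q_{t+1}}{Q_t}=\Bigl(\frac{z-x_{t+1}}{z-x_t}\Bigr)^{m_t}.$$
Define also
$$V_t(z)=\prod_{i<t}(z-x_i)^{\mu_i(k,T)-\mu_i(t,T)},\qquad B_t(z)=1+(x_t-x_{t+1})\frac{V_t(x_t)-V_t(z)}{(z-x_t)V_t(x_t)} .$$
Each $B_t$ is a polynomial, and $B_k=1$. Put $A_k=1$, $A_{t+1}=A_tB_t^{m_t}$ and $A=A_T$. Let $\omega_{i,r}$ be the coefficient of $(z-x_i)^{-r-1}$ in the Laurent expansion of $A_T/Q_T$ at $x_i$.

The difference $B_t-(z-x_{t+1})/(z-x_t)$ is $V_t$ times a function regular at every $x_i$ with $i<t$. At such a point, therefore,
$$\frac{A_{t+1}}{Q_{t+1}}-\frac{A_t}{Q_t}=\frac{A_t}{Q_{t+1}}\Bigl(B_t^{m_t}-\Bigl(\frac{z-x_{t+1}}{z-x_t}\Bigr)^{m_t}\Bigr)$$
has a pole of order at most $\mu_i(t,T)$. If $(i,r)$ is last seen in round $t$, then $i\le t$ and $r\ge\mu_i(t',T)$ for all $t'>t$. Its coefficient is thus the same in $A_{t+1}/Q_{t+1}$ as in $A_T/Q_T$. This proves the assertion about dependence.

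We have $x_t-x_{t+1}=O(u_t)$. The exponents in $V_t$ are at most $\mu_i(k,t)$, so $1/V_t(x_t)=O(2^{h(k,t)})$. Hence the coefficients of $B_t$ are $O(2^{(h(k,t)-\Lambda_t)_+})$. Since $m_t\le D+1$, the polynomial $A$ has bounded degree and coefficients $O(2^{\beta(k,T)})$. The left side of (18) is the divided difference of $fA$ at the zeros of $Q_T$, which proves (18).

Finally, $V_t'(z)/V_t(x_t)=O(1/u_{t-1})$ for $z$ between $x$ and $x_t$. By the mean value theorem $B_t(x)=1+O(u_t/u_{t-1})$, and so $A(x)=1+o(1)$. ∎

**(19) The algorithm.** Put
$$\pi(k,T)=h(k,T)\quad(\kappa(T)<k<T),\qquad\pi(\kappa(T),T)=\Lambda_T+T .$$
For large $T$, $\pi(k,T)$ decreases with $k$, and $\pi(k,T)\le h(k,T)-\beta(k,T)$ by Lemma (15).

Write the sum in (18) as $G+\varphi(x)$, where $\varphi(x)$ collects the data seen in round $T-1$. The number $G$ does not depend on $x$, and $G=0$ if $k=T-1$.

For each pair with $\kappa(T)\le k\le T-2$, keep one integer register of $\pi(k,T)-\pi(k+1,T)+T$ bits. It holds $G$ in units of $2^{h(k,T)-\pi(k,T)}$, with overflow discarded. It is opened in round $k$ and erased after round $T-1$. In each round $t=k,\dots,T-2$, once $x_{t+1}$ has been found, the terms of $G$ whose data are last seen in round $t$ are summed, rounded to a whole number of units, and added to the register. Lemma (17) shows that this can be done.

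In round $T-1$ the algorithm forms, for $x\in W_{T-1}$, successive estimates $F_{T-1}(x),\dots,F_{\kappa(T)}(x)$ of $f(x)$. In each estimate $w$, $A$ and $\varphi$ are those of the pair $(k,T)$. First, $F_{T-1}=-w\varphi/A$. Given $F_{k+1}$, let $\tilde G$ be the value compatible with register $(k,T)$ which is nearest to
$$-\varphi(x)-F_{k+1}(x)A(x)/w(x),$$
and put $F_k(x)=-w(x)(\tilde G+\varphi(x))/A(x)$.

Finally, let $y$ minimize $|F_{\kappa(T)}|$ on $W_{T-1}\cap u_T\mathbb Z$, and put $x_T=y+4u_T$. In all ties the least value is taken.

**(20) Lemma:** If $T$ is large and $x_{\kappa(T)-n},\dots,x_{T-1}$ are well placed, then $x_T$ is well placed.

**Proof:** We show by downward induction that $F_k-f=O(2^{-\pi(k,T)})$ on $W_{T-1}$. For $k=T-1$ this is (18).

Assume it for $k+1$, and write $h=h(k,T)$. By (18), the number to which $\tilde G$ is nearest differs from $G$ by $O(2^{h-\pi(k+1,T)})$. The register has suffered boundedly many roundings, so one compatible value differs from $G$ by $O(2^{h-\pi(k,T)})$. Compatible values are spaced $2^{h-\pi(k+1,T)+T}$ apart. For large $T$ the correct one is therefore selected, and (18) gives the estimate for $F_k$.

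Thus $F_{\kappa(T)}-f=o(u_T)$. Some grid point is within $u_T/2$ of $\alpha$, and $f'=f'(\alpha)+o(1)$ on $W_{T-1}$. Hence $|y-\alpha|\le(\frac12+o(1))u_T\le u_T$. ∎

## II.6 Optimal Algorithms

**(21) Theorem:** Let $N$, $\gamma$ and $\sigma\ge1$ be given, and let $M$ and $P(\sigma)$ be as in Section II.3.

(i) Fix any algorithm, any $f_0\in C^\infty(\mathbb R)$ and any $D\ge q(M+N+n)$. For almost every polynomial $g$ of degree at most $D$, and every root of $f_0+g$, a run with memory ratio at most $\sigma$ has order at most $P(\sigma)$.

(ii) Unless $\sigma=1$ and $\gamma=(1)$, there is an algorithm with standard data which, for every $f\in\mathcal F$, has memory ratio $\sigma$ and order $P(\sigma)$ at the root in $(0,1)$. Indeed $\ell_{(j+1)N}/\ell_{jN}\to P(\sigma)$.

In the excluded case $P(1)=2^{N-1}$, the order of the Kung–Traub methods when $N\ge2$ and of bisection when $N=1$.

**Proof of (i):** Take $g$ outside the exceptional sets of Lemma (12) for $M\le\nu<M+N$. Put $a_t=a(t^*-n,t)$, so that $\ell_t\le a_t+1$.

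Let $t$ be large, $k=t^*$ and $\nu=t-k$. In (13) we have $b_\nu=a_t$. For $i<\nu$ we have $b_i\le a_{k+i}$, since $(k+i)^*\le k$. The left side of (13) equals
$$b_\nu-\sum_{i=-n}^{\nu-1}\xi_ib_i,\qquad\xi_i=\sum_{m=1}^{\nu}\mu_i(0,m)-\mathbf 1_{i\ge0}.$$
Every $\xi_i$ is nonnegative, because $\mu_i(0,i+1)\ge1$ for $i\ge0$. As $k$ begins a step, $|s_k|\le(\sigma+\varepsilon)(a_k+1)$. Hence
$$(1-\varepsilon)a_t\le(1+\varepsilon)(\sigma+\varepsilon)a_k+\sum_i\xi_ia_{k+i}+O(t).\tag{22}$$

By Lemma (7), $\sum_{m=0}^{\nu}(L_{k+m}-H(k,k+m))=\sigma L_k$. That is,
$$L_t=\sigma L_k+\sum_i\xi_iL_{k+i}.$$
Given $\eta>1$, choose $\varepsilon$ with $(1+\varepsilon)^2<\eta(1-\varepsilon)$. All indices on the right of (22) are less than $t$. So induction gives $a_t\le C\eta^tL_t$ for a sufficiently large $C$. The order is therefore at most $\eta^NP(\sigma)$, and we let $\eta\to1$.

**Proof of (ii):** We must start algorithm (19) without knowing the constants of $f$, and count its memory.

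Make successive *attempts*, indexed by increasing multiples $j$ of $N$, beginning with one for which Section II.5 defines all the registers. Put $T_0=j+n+M+N$. Attempt $j$ bisects $[0,1]$ until $\alpha$ is known to within $u_{T_0}$. It waits for the beginning of a step and renumbers that round as $j$. It takes well placed points $x_j,\dots,x_{T_0-1}$ from the result of bisection, maintains the registers with $T\ge T_0$, and computes $x_T$ for $T\ge T_0$ by (19).

The attempt is abandoned if an operation is undefined, if a point leaves $[0,1]$, or if the test
$$2^{-t}u_t\le|f(x_t)|\le2^tu_t$$
fails. For large $j$, Lemma (20) shows by induction that all points are well placed, so none of these events occurs. Some attempt therefore continues forever. In that attempt the test gives $\ell_t=\Lambda_t+O(t)=(1+o(1))L_t$, which proves the assertions on the order.

Consider a large round $k$ which begins a step of this attempt. The state holds counters, the last $M+N+n$ points, and the open registers. The counters take $O(\log k)$ bits, and $x_k$ takes $\Lambda_k+O(1)$ bits. Each older point takes $O(1)$ further bits, because $x_i\in u_i\mathbb Z$ and $x_i-x_{i+1}=O(u_i)$ by construction.

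The open registers are those $(k',T)$ with $\kappa(T)\le k'<k<T$. They exist for a given $T>k$ exactly when $H(k,T)<L_T$, and then their lengths add up to
$$\pi(\kappa(T),T)-\pi(k,T)+O(T)=L_T-H(k,T)+o(L_k).$$
By (8), the total is $(\sigma+o(1))L_k$. ∎

The small polynomial perturbations of $f_0(x)=x-\frac12$ belong to $\mathcal F$. So (i) and (ii) together show that $P(\sigma)$ is the optimal order and does not depend on the choice of $\tau$.

If $\gamma_0=q$, then $P(\sigma)\to(q+1)^N$ as $\sigma\to\infty$. This follows from $q\sum_{j=1}^ML_{T-j}\le L_T\le q\sum_{i<T}L_i$. For $N=1$ the limit is the bound of [1].

**(23) Corollary (one-point algorithms):** Let $N=1$ and $G_m(p)=\sum_i\mu_i(-m,0)p^i$. Then $P(1)$ is the positive root of $p^{n+1}=\sum_j\gamma_jp^{n-j}$. For $\sigma>1$, $P(\sigma)$ is the solution $p>1$ of
$$\sum_{m\ge0}p^m\bigl(1-G_m(p)\bigr)_+=\sigma .\tag{24}$$

**Proof:** Here $L_t=P^t$ and $H(0,m)=P^mG_m(P)$. Apply (6) and (8). The left side of (24) is strictly increasing where it is finite and exceeds one. ∎

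For $\gamma=(q)$ this is the formula of the Introduction. The corners of the curve occur at the orders of Hermite interpolation on $1,2,3,\dots$ points. Some initial pieces are:

| Data $\gamma$ | Range of $\sigma$ | $P(\sigma)$ |
|---|---|---|
| $(1)$ | $1\le\sigma\le1.618\ldots$ | $\sigma$ |
| $(1)$ | $1.618\ldots\le\sigma\le2.382\ldots$ | $\sqrt{\sigma+1}$ |
| $(2)$ | $1\le\sigma\le\sqrt3$ | $\sigma+1$ |

Cohen illustrates encoding by making two-point data imitate three-point data. With $\gamma=(1,1)$, the three-point order $p=1.839\ldots$ costs exactly $1+p^{-2}=1.295\ldots$ bits per correct bit.

**(25) Corollary (multipoint algorithms):** Let $\gamma=(1)$ and $1\le\sigma\le N$. Write $\sigma=M+\theta$ with $M$ an integer and $0\le\theta<1$. Then
$$P(\sigma)=2^N-2^{N-M}+\theta\,2^{N-M-1}.$$

**Proof:** Take $\tau=M+\theta$. Equation (6) gives $L_0=H(-N,0)$ and $L_N=H(0,N)$. It follows that $L_m-H(0,m)$ equals $L_0$ for $m<M$, $\theta L_0$ for $m=M$, and zero for $M<m\le N$. So $\sigma_\tau=\tau$. Since
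$$H(0,m+1)=2H(0,m)+(L_m-H(0,m)),$$
the formula follows by computing $H(0,N)$. ∎

The values $3\cdot2^{N-2}$ and $7\cdot2^{N-3}$, at $\sigma=2$ and $\sigma=3$, are the orders of known self-accelerating methods with one and two parameters [4], [5]. The limit $2^N$ is Werschulz's bound for Hermitian data with memory [12].

We end with algorithms in Cohen's own form.

**(26) Corollary:** Let $N=1$, and let $x_{k+1}$ be a Borel function of $x_k,\dots,x_{k-n}$ and the standard data. Suppose that its values and the fixed starting points are terminating binary fractions. Let $\zeta\ge1$. For almost every $f$, in the sense of Theorem (21), the following holds. If $|x_k-\alpha|$ eventually decreases to zero and $x_k$ has at most $(\zeta+o(1))\ell_k$ binary places, then the order is at most $P(1+(n+1)(\zeta-1))$. In particular, for $\zeta=1$ it is at most $P(1)$, the order of the interpolatory algorithm on the same data.

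**Proof:** Take as state a code for $(x_k,\dots,x_{k-n})$. Write $x_k$ in full. Describe each older point $x_i$ by its number $m$ of binary places and by the integer $2^mx_i-\lfloor2^mx_k\rfloor$. This integer has modulus at most $2^{m-\ell_i+1}+1$, so it takes at most $(\zeta-1+o(1))\ell_k$ bits. The memory ratio is at most $\zeta+n(\zeta-1)$, and Theorem (21)(i) applies. ∎

## Appendix A. Proof of Lemma (11)

Fix $r\le D$. Put $K_0(x,z)=(z-x)^r$ and, for $1\le j\le r$,
$$\phi_j(x)=\lambda_jK_{j-1}(x,\cdot),\qquad K_j=\partial_xK_{j-1}-\frac{\phi_j'}{\phi_j}K_{j-1}.$$
The quotient is read as zero if $\phi_j\equiv0$. Each $K_j$ is a polynomial in $z$ of degree at most $r$. Its coefficients are real rational functions of $x$, of degree bounded in terms of $D$.

Let $Y(\lambda_1,\dots,\lambda_j)$ consist of the real parts of the complex zeros and poles of the nonzero functions $\phi_j$ obtained for $r=j,\dots,D$. Its size is bounded in terms of $D$.

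By construction $\lambda_jK_j(x,\cdot)=0$ identically in $x$. This identity survives differentiation in $x$ and multiplication by functions of $x$. Hence $\lambda_iK_r(x,\cdot)=0$ for all $i\le r$. By induction, the lowest term of $K_j$ in powers of $z-x$ is
$$(-1)^jr(r-1)\cdots(r-j+1)(z-x)^{r-j},$$
so $K_r(x,x)=(-1)^rr!$.

At the given point $x$, the partial fraction expansion of $\phi_j'/\phi_j$ shows that its $m$th derivative is $O(\rho_j^{-m-1})$. Put $\rho_0=1$, and let $\|\cdot\|$ be the norm of the coefficient vector in $z$. Leibniz's rule and $\rho_j\le\rho_{j-1}$ give, by induction on $j$,
$$\|\partial_x^mK_j(x,\cdot)\|\le C\rho_j^{-m}(\rho_1\cdots\rho_j)^{-1},\qquad0\le m\le r-j,$$
with $C$ depending only on $D$ and $R$. The polynomial $\delta=(-1)^r\rho_1\cdots\rho_rK_r(x,\cdot)/r!$ has the required properties. ∎
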